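\documentclass[a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Superlinear Convergence of Proximal Quasi-Newton\\ for $\ell_1$-regularized $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal quasi-Newton method with BFGS updates for $\ell_1$-regularized $M$-estimators. Zhong, Yen, Dhillon and Ravikumar proved that it converges superlinearly when the loss is strongly convex on a subspace and constant along the orthogonal complement. Their argument combines four earlier convergence theorems. We give a short, self-contained proof that uses none of them. The Byrd--Nocedal potential of the BFGS matrix, plus a multiple of the objective, falls at each iteration by an amount that measures the error of the matrix along the step. This one inequality yields both the convergence of the iterates and the Dennis--Mor\'e condition. It also removes the assumption that the BFGS matrices are uniformly well conditioned.
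\end{abstract}

\section{Introduction}

Sparse statistical models are often fitted by solving
\begin{equation}\label{obj}
\min_{w\in\R^n} f(w):=\ell(w)+r(w),\qquad r(w)=\lambda\|w\|_1,
\end{equation}
where $\lambda>0$ and $\ell$ is a smooth convex loss. When derivatives of $\ell$ are costly, as they are for Conditional Random Fields, the \emph{proximal quasi-Newton} (Prox-QN) method is attractive because it learns curvature from one gradient per iteration.

For strongly convex losses, Lee, Sun and Saunders \cite{lss} proved that Prox-QN converges superlinearly, provided that the Hessian approximations are uniformly bounded above and below and satisfy the Dennis--Mor\'e condition \cite{dm}. Redundant or very numerous features destroy strong convexity. The main theorem of Zhong et al.\ \cite[Theorem~1]{zhong} addresses this: it gives superlinear convergence with BFGS updates under the weaker assumption of Constant Nullspace Strong Convexity (CNSC) \cite{cnsc}.

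The proof in \cite{zhong} first builds a reduced problem with an implicitly defined regularizer. It obtains a linear rate from Tseng and Yun \cite{ty}, which makes the errors summable. Summability gives the Dennis--Mor\'e condition through \cite[Theorem~6.6]{nw}. Finally, \cite{lss} compares the quasi-Newton step with the proximal Newton step, which converges quadratically by \cite{cnsc}. Recent global analyses of BFGS also prove a linear rate first, even when $r=0$ \cite{rod,jjm,liufan}.

This paper makes two contributions. (a) We prove the theorem with a single Lyapunov function. The proof needs no reduced regularizer, no linear rate and no proximal Newton step. Its tools are Taylor's theorem, subgradients and a Schur complement. (b) The same argument proves more. The condition on the matrices is needed only for the initial one, the starting point is arbitrary, and the objective values converge superlinearly too.

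\section{Proximal Quasi-Newton Method}

Let $g$ and $H$ be the gradient and Hessian of $\ell$, and write $g_t=g(w_t)$ and $f_t=f(w_t)$. At the iterate $w_t$, the method picks any direction
\begin{equation}\label{inner}
d_t\in\argmin_d\; g_t^Td+\tfrac12 d^TB_td+r(w_t+d).
\end{equation}
It moves to $w_{t+1}=w_t+\alpha_td_t$, where $\alpha_t$ is the first of $1,\beta,\beta^2,\dots$ to pass the Armijo test
\begin{equation}\label{armijo}
f(w_t+\alpha d_t)\le f_t+\alpha\sigma\Delta_t,\qquad \Delta_t=g_t^Td_t+r(w_t+d_t)-r(w_t).
\end{equation}
The parameters $\beta,\sigma\in(0,1)$ are fixed. The matrix is then revised by the BFGS formula
\begin{equation}\label{bfgs}
B_{t+1}=B_t-\frac{B_ts_ts_t^TB_t}{s_t^TB_ts_t}+\frac{y_ty_t^T}{s_t^Ty_t},\qquad s_t=w_{t+1}-w_t,\quad y_t=g_{t+1}-g_t .
\end{equation}
As in \cite[Theorem~1]{zhong}, the update has full memory, \eqref{inner} is solved exactly, and no variables are removed by shrinking.

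\section{Convergence Analysis}

Let $\T$ be a subspace of $\R^n$, let the columns of $U$ be an orthonormal basis of $\T$, and let $P=UU^T$.

\begin{definition}[Constant Nullspace Strong Convexity \cite{cnsc,zhong}]
The loss $\ell$ satisfies CNSC-$\T$ if there are constants $0<m\le M$ such that
\[
\ell(w)=\ell(Pw)\quad\text{and}\quad mP\preceq H(w)\preceq MP\qquad\text{for all }w\in\R^n .
\]
A symmetric matrix satisfies CNSC-$\T$ if it vanishes on $\T^\perp$ and is positive definite on $\T$.
\end{definition}

Under these conditions \eqref{obj} and \eqref{inner} have minimizers, since their smooth parts are bounded below and $r$ is coercive. Fix a minimizer $w^*$ of \eqref{obj}, and put $f^*=f(w^*)$, $z^*=U^Tw^*$ and $z_t=U^Tw_t$. If $Pd_t=0$, then \eqref{bfgs} is undefined, but $w_t+d_t$ is optimal (Lemma~\ref{step}) and the method stops. We therefore consider infinite runs, in which $Pd_t\ne0$ for all $t$. The analysis in \cite{zhong} concerns the \emph{unit-step phase}, meaning that $\alpha_t=1$ for all large $t$.

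\begin{theorem}[Asymptotic Superlinear Convergence]\label{main}
Let $\ell$ and $B_0$ satisfy CNSC-$\T$, and let $H$ be Lipschitz continuous. Then $z_t\to z^*$ from any starting point, and in the unit-step phase
\[
\|z_{t+1}-z^*\|=o(\|z_t-z^*\|).
\]
If $\sigma<1/2$, the unit-step phase is always reached.
\end{theorem}

This contains \cite[Theorem~1]{zhong}, which assumes in addition that all the $B_t$ satisfy CNSC-$\T$ with common eigenvalue bounds. Here such bounds come out of the proof.

Appendix~\ref{app} contains the whole proof, and the idea is as follows. A BFGS update changes the potential $\psi=\tr-\log\det$ by $a_t-b_t$. The gain $b_t\ge0$ measures how far $B_ts_t$ is from $H(w^*)s_t$. The cost $a_t\ge0$ measures how far $y_t$ is from the same vector; it is bounded, and it is of \emph{second} order in the distance to the solution. If $b_t$ is large, half of it pays for $a_t$. Otherwise $B_t$ is well scaled along the step, and the decrease in $f$ pays for $a_t$. Hence $\psi(B_t)+\Lambda f_t$ falls by at least $b_t/2$ for a suitable constant $\Lambda$. This forces $b_t\to0$, which gives the Dennis--Mor\'e condition.

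The unit-step phase has to be assumed when $\sigma>1/2$. For example, take $n=1$, $\ell(w)=\frac12(w-1-\lambda)^2$, $B_0=1$ and $w_0=2$. Then \eqref{armijo} reads $\alpha\le2(1-\sigma)$ at every iteration, and the convergence is only linear.

\begin{theorem}[Objective Values]\label{values}
Under the hypotheses of Theorem~\ref{main}, in the unit-step phase,
\[
f_{t+1}-f^*=o(f_t-f^*).
\]
\end{theorem}

This is read off from the same estimates at the end of Appendix~\ref{app}.

\section{Related Methods}

We now identify the sources of our ingredients and compare the closest analyses.

\medskip\noindent
\textbf{The trace--log-determinant potential} is due to Byrd and Nocedal \cite{bn}. So is the observation that $B_t$ is well scaled along the step whenever $b_t$ is bounded. They show that a fixed fraction of the steps have this property and deduce a linear rate. A second use of the potential then gives superlinear convergence. Rodomanov \cite{rod} and Jin, Jiang and Mokhtari \cite{jjm} obtain explicit rates for smooth problems with this two-stage plan. The identity in our Lemma~\ref{update} is \cite[Lemma~2.1]{rod}, and we include a proof. The second-order bound on $a_t$ is not new either: an estimate of this kind underlies An's local analysis of BFGS under a square-Dini condition \cite{an}. What we add is the step-by-step comparison of $a_t$ with $b_t$ and $f_t-f_{t+1}$, which makes the first stage unnecessary. We know of no earlier proof that does this.

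\medskip\noindent
\textbf{Proximal Newton-type methods} are analyzed in \cite{ty,lss}, and the line search estimate in Lemma~\ref{step}(b) is the standard one from those papers. The recent derivative-free analysis of Liu and Fan \cite{liufan} follows the same route as \cite{zhong}: uniform bounds on the matrices, a linear rate, the Dennis--Mor\'e condition, and comparison with the proximal Newton step. We avoid that comparison by bounding the error at the trial point by a subgradient there. This is the original idea of Dennis and Mor\'e \cite{dm}, in the form used for generalized equations by Dontchev \cite{don}.

\appendix
\section{Convergence Proof}\label{app}

We choose coordinates, examine one proximal step and one BFGS update, and then combine the two.

\subsection{Normalizing the problem}

Write $|v|=\|Pv\|$, so that $\|z_t-z^*\|=|w_t-w^*|$. All gradients of $\ell$ lie in $\T$, and $u^Tv\le|u|\,|v|$ whenever $u\in\T$.

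We may assume that $H(w^*)=P$. To see this, let $A=(H(w^*)+I-P)^{1/2}$, which is invertible and commutes with $P$. In the variable $Aw$, the quantities $d,s,g,y,B$ become $Ad$, $As$, $A^{-1}g$, $A^{-1}y$, $A^{-1}BA^{-1}$, and \eqref{inner}--\eqref{bfgs} keep their form. The hypotheses hold with other constants, and $|\cdot|$ changes by bounded factors. The regularizer $r$ stays convex, which is all that we use about it below.

Let $L$ be a Lipschitz constant of $H$. Since $m\le1\le M$ and $H(w)=H(Pw)$, we have
\begin{equation}\label{hess}
\|H(w)-P\|\le\min\{M,\;L|w-w^*|\}.
\end{equation}
Integrating $H$ along a segment shows that $y=g(w+s)-g(w)$ satisfies
\begin{equation}\label{secant}
s^Ty\ge m|s|^2,\qquad |y|\le M|s|,\qquad |y-s|\le\min\{M,\;L(|w-w^*|+|s|)\}\,|s| .
\end{equation}
Taylor's theorem and $-g(w^*)\in\partial r(w^*)$ give
\begin{equation}\label{growth}
f(w)-f^*\ge\tfrac m2|w-w^*|^2 .
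\end{equation}

\subsection{One proximal step}

Put $e_t=w_t-w^*$ and $\rho_t=g(w_t+d_t)-g_t-B_td_t$. We omit the index $t$ in the lemmas.

\begin{lemma}\label{step}
Let $B$ satisfy CNSC-$\T$.
\begin{itemize}
\item[(a)] $f(w+d)-f^*\le|\rho|\,|e+d|$, and $|e+d|\le\frac2m|\rho|$.
\item[(b)] $\Delta\le-d^TBd$. If $H\preceq\mu P$ on the segment $[w,w+d]$, then every $\alpha\in(0,1]$ with $\alpha\mu|d|^2\le2(1-\sigma)\,d^TBd$ passes the test \eqref{armijo}.
\end{itemize}
In particular, if $Pd=0$, then $\rho=0$ and $w+d$ is optimal.
\end{lemma}

\begin{proof}
Optimality in \eqref{inner} means that $-g(w)-Bd\in\partial r(w+d)$. Hence $\rho\in\T$ is a subgradient of $f$ at $w+d$. This gives the first inequality in (a), and \eqref{growth} then gives the second.

The subgradient inequality for $r$ reads $r(w)\ge r(w+d)+(g(w)+Bd)^Td$, which is $\Delta\le-d^TBd$. For $\alpha$ as in (b), Taylor's theorem and the convexity of $r$ give
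\[
f(w+\alpha d)-f(w)\le\alpha\Delta+\tfrac12\alpha^2\mu|d|^2\le\alpha\Delta+\alpha(1-\sigma)\,d^TBd\le\alpha\sigma\Delta. \qedhere
\]
\end{proof}

\subsection{One BFGS update}

For a matrix $B$ satisfying CNSC-$\T$, and for $s\in\R^n$ and $v\in\T$ with $s^Tv>0$, define
\[
\psi(B)=\tr(U^TBU)-\log\det(U^TBU),\qquad
\phi(s,v)=\frac{|v|^2}{s^Tv}-1-\log\frac{s^Tv}{|s|^2}.
\]
The potential $\psi(B)$ is the sum of $x-\log x$ over the eigenvalues $x$ of $B$ on $\T$, so it is nonnegative. Both $\phi$ and the BFGS formula are unchanged when their two vectors are scaled by a common factor. We therefore take $|s|=1$ in the next two proofs.

\begin{lemma}\label{phi}
The function $\phi$ has the following properties.
\begin{itemize}
\item[(a)] $0\le\phi(s,v)\le|v-s|^2/s^Tv$.
\item[(b)] For each $K$ there is $c>0$ such that $\phi(s,v)\le K$ implies $s^Tv\ge c|s|^2$ and $|v|\le|s|/c$.
\item[(c)] If $\phi(s,v)\to0$ along a sequence of pairs, then $|v-s|/|s|\to0$.
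\end{itemize}
\end{lemma}

\begin{proof}
Let $q=s^Tv$. The inequality $-\log q\le1/q-1$ gives $\phi\le(|v|^2-2q+1)/q=|v-s|^2/q$. Also
\[
\phi(s,v)=(q-1-\log q)+\frac{|v-qs|^2}{q}.
\]
Both terms are nonnegative. The first vanishes only at $q=1$, and it tends to infinity as $q\to0$ or $q\to\infty$. So $\phi\le K$ confines $q$ to a compact subset of $(0,\infty)$ and bounds $|v-qs|$, which proves (b). Likewise $\phi\to0$ forces $q\to1$ and $|v-qs|\to0$, which proves (c).
\end{proof}

\begin{lemma}\label{update}
Let $B$ satisfy CNSC-$\T$, and let $y\in\T$ with $s^Ty>0$. Then the update $B_+$ in \eqref{bfgs} satisfies CNSC-$\T$, and
\[
\psi(B_+)-\psi(B)=\phi(s,y)-\phi(s,Bs).
\]
\end{lemma}

\begin{proof}
The matrix $B_+$ vanishes on $\T^\perp$ and depends on $s$ only through $Ps$. So we may work in $\T$, in an orthonormal basis whose first vector is $s$. The symmetric matrix $B-Bss^TB/s^TBs$ annihilates $s$, so it has the block form $\operatorname{diag}(0,S)$. For a vector $v$ with $v_1=s^Tv>0$, let
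\[
X(v)=\operatorname{diag}(0,S)+vv^T/v_1 .
\]
Then $B=X(Bs)$ and $B_+=X(y)$. The top left entry of $X(v)$ is $v_1$, and its Schur complement is $S$. Thus $B\succ0$ implies $S\succ0$, which implies $B_+\succ0$. Moreover $\det X(v)=v_1\det S$ and $\tr X(v)=\tr S+|v|^2/v_1$. Hence $\psi(X(v))-\phi(s,v)$ does not depend on $v$.
\end{proof}

\subsection{Asymptotic Superlinear Convergence}

\begin{proof}[Proof of Theorem~\ref{main}]
By induction, using Lemma~\ref{step}(b), \eqref{secant} and Lemma~\ref{update}, each line search terminates, $f_{t+1}\le f_t$, and each $B_t$ satisfies CNSC-$\T$. Put
\[
a_t=\phi(s_t,y_t),\qquad b_t=\phi(s_t,B_ts_t)=\phi(d_t,B_td_t),\qquad \delta_t=|e_t|+|d_t|,\qquad K=2M^2/m .
\]
Lemma~\ref{phi}(a) and \eqref{secant} give
\begin{equation}\label{cost}
a_t\le K/2\qquad\text{and}\qquad a_t\le L^2\delta_t^2/m .
\end{equation}

\medskip\noindent\textbf{a. A step with bounded $b_t$ decreases the objective.}
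We claim that there is a constant $C$, independent of $t$, such that
\begin{equation}\label{good}
b_t\le K\quad\Longrightarrow\quad\delta_t^2\le C(f_t-f_{t+1}).
\end{equation}
If $b_t\le K$, Lemma~\ref{phi}(b) gives $|B_td_t|\le|d_t|/c$ and $d_t^TB_td_t\ge c|d_t|^2$. By the first bound and Lemma~\ref{step}(a),
\[
\delta_t\le2|d_t|+\tfrac2m|\rho_t|\le\bigl(2+\tfrac2m(M+1/c)\bigr)|d_t| .
\]
By the second bound and Lemma~\ref{step}(b) with $\mu=M$, backtracking returns $\alpha_t\ge\bar\alpha:=\min\{1,\,2\beta(1-\sigma)c/M\}$. Thus $f_t-f_{t+1}\ge\sigma\bar\alpha c\,|d_t|^2$, and \eqref{good} follows.

\medskip\noindent\textbf{b. The Lyapunov function.}
Let $\Lambda=CL^2/m$. For every $t$,
\[
a_t\le\tfrac12b_t+\Lambda(f_t-f_{t+1}).
\]
Indeed, both terms on the right are nonnegative. By \eqref{cost} and \eqref{good}, the first is at least $a_t$ when $b_t>K$, and the second is at least $a_t$ when $b_t\le K$. By Lemma~\ref{update}, the nonnegative quantity $V_t=\psi(B_t)+\Lambda(f_t-f^*)$ therefore satisfies
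\begin{equation}\label{lyap}
V_{t+1}\le V_t-\tfrac12b_t .
\end{equation}
Hence $b_t\to0$, and \eqref{good} applies for all large $t$. Since $f_t$ converges, $\delta_t\to0$. In particular $z_t\to z^*$.

\medskip\noindent\textbf{c. The rate.}
Lemma~\ref{phi}(c) gives $|B_td_t-d_t|=o(|d_t|)$. With \eqref{secant}, this yields
\[
|\rho_t|\le L\delta_t|d_t|+|B_td_t-d_t|=o(|d_t|).
\]
By Lemma~\ref{step}(a), $|e_t+d_t|=o(|d_t|)$. It follows that $|e_t|/|d_t|\to1$, and so $|e_t+d_t|=o(|e_t|)$. In the unit-step phase $e_{t+1}=e_t+d_t$, and this is the stated rate.

Finally, let $\sigma<1/2$. We have $d_t^TB_td_t/|d_t|^2\to1$, and \eqref{hess} allows $\mu=1+L\delta_t\to1$ in Lemma~\ref{step}(b). Since $2(1-\sigma)>1$, the step $\alpha=1$ passes for all large $t$.
\end{proof}

Inequality \eqref{lyap} also gives $\psi(B_t)\le V_0$. The eigenvalues of all the $B_t$ on $\T$ thus lie in one compact subset of $(0,\infty)$, which is the uniform bound assumed in \cite{zhong}.

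\begin{proof}[Proof of Theorem~\ref{values}]
In the unit-step phase, part c above shows that $|\rho_t|$ and $|e_{t+1}|$ are both $o(|e_t|)$. Lemma~\ref{step}(a) and \eqref{growth} give
\[
f_{t+1}-f^*\le|\rho_t|\,|e_{t+1}|=o(|e_t|^2)=o(f_t-f^*). \qedhere
\]
\end{proof}

\end{document}
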